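# A Mixture Proof of the Error Bound for Robust Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust off-policy evaluation estimates the worst-case value of a policy over transition models near the training model. Singh, Joshi, Doshi-Velez and Lakkaraju state an $n^{-1/2}$ error bound for this estimate when a chosen subset of state features may shift within a Kullback–Leibler (KL) ball. We give a short proof that uses no duality. If the center of a KL ball is mixed with another distribution, mixing any member of the ball in the same way keeps it feasible. This fact and Bernstein's inequality give the bound for every MDP, radius and sample size. The original statement leaves its constant unspecified. Ours is explicit and depends on the smallest positive transition probability of the shifting features. A two-state example shows that the statement is false for any constant independent of the transition model.

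## 1 Introduction

Off-policy evaluation (OPE) uses logged data to predict how well a policy will perform. When the deployment environment may differ from the logged one, a cautious prediction is the policy's worst value over a set of plausible environments. Singh et al. [1] let a human expert narrow this set by naming the state features whose dynamics may change. The set is centered at an estimated model, so the resulting value carries sampling error.

Their Theorem 1 concerns this error. It states that, with at least $n$ samples per state-action pair and with probability at least $1-\alpha$, the true and estimated robust values satisfy

$$
\|V-\widehat V\|_\infty\le C\,\frac{\gamma r_{\max}|\mathcal S|}{(1-\gamma)^2}\sqrt{\frac Ln},
\qquad L:=\log\frac{4|\mathcal S|^2|\mathcal A|}{\alpha}, \tag{1}
$$

where $C$ is the constant hidden in their $O(\cdot)$.

The published argument does not establish (1). Its simulation lemma is stated in terms of the model error $\epsilon_P$, but the lemma's proof ends with $\epsilon_P+\sqrt{2\delta}$, where $\delta$ is the radius of the ball. The extra term does not decrease with $n$. The complete proofs of comparable bounds that we know of all analyze the dual of the worst-case problem.

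In this work we compare the two uncertainty sets directly. Our contributions are as follows.

- **A short proof.** We prove (1), with no added hypothesis, for $C=6/(|\mathcal S|\sqrt p)$. Here $p$ is the smallest positive transition probability of the shifting features. The key step uses only the joint convexity of KL.
- **The scope of the statement.** We show that (1) fails if $C$ must be independent of the transition model, even for large $n$. Our dependence on $p$ is optimal up to a logarithm.
- **Other divergences.** The same proof covers every $f$-divergence. It also covers the CVaR divergence, which [1] uses in its experiments but leaves out of its theorem.

## 2 Related work

**Upper bounds for KL uncertainty sets.** Early finite-sample bounds appear in [3, 4, 5]. Shi and Chi [6] obtain sample complexity inversely proportional to the smallest positive transition probability. Wang et al. [7] remove the blow-up of earlier bounds as $\delta\to0$.

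The closest result is that of Li, Wang and Si [8]. For rewards in $[0,1]$ and any radius, they obtain error $9(1-\gamma)^{-2}\sqrt{L/(np_\wedge)}$ once $n\ge12L/p_\wedge$, where $p_\wedge$ is the smallest positive entry of the full transition model. Their proof invokes strong duality and then carries out a sensitivity analysis, with separate arguments for KL and Cressie–Read divergences. Our Lemma 1 does the work of both steps. They also treat S-rectangular sets and policy optimization, and Wang et al. [9] sharpen the horizon dependence in some regimes. We pursue neither direction. All of these works let the whole next state shift.

**Lower bounds.** Rare transitions are known to make KL-robust values hard to estimate [6, 9, 10]. The example in Section 5 is the two-point construction of Y. Li [10, Section 3.1], placed inside an MDP.

**Transferring feasible distributions.** Y. Li [10, proof of Theorem 3.2] uses the mixing step of Lemma 1 on a two-point space to derive a lower bound. In a similar spirit, Eckstein and Nutz [11] transfer feasible couplings by data processing. Our reduction by contraction is standard [8, Proposition 1], as is controlling the relative error of empirical probabilities [6, 7]. What we add is the observation that relative error makes each center a mixture containing the other, so that mixing alone gives the upper bound.

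## 3 Preliminaries

**Notation.** We write $\langle\nu,g\rangle=\sum_x\nu(x)g(x)$ and $\mathrm{KL}(\nu\|m)=\sum_x\nu(x)\log(\nu(x)/m(x))$. The latter is infinite unless $\nu\ll m$. Inequalities between vectors are entrywise.

### 3.1 Robust evaluation in MDPs

The setting is that of [1]. States $\mathcal S$ and actions $\mathcal A$ are finite, the reward function is $r:\mathcal S\times\mathcal A\to[0,r_{\max}]$, and $\gamma\in[0,1)$. The training transition model is $P_0$, and $\pi$ is a fixed, possibly stochastic, policy.

Write a next state as $s'=(x,y)$, where $x$ collects the features that may shift. The conditional law of $y$ does not shift. For $\delta\ge0$, the uncertainty set is

$$
\mathcal U_{P_0}(s,a)=\big\{\nu(x)\,P_0(y\mid s,a,x)\ :\ \mathrm{KL}(\nu\|m_{s,a})\le\delta\big\},
\qquad m_{s,a}(x):=P_0(x\mid s,a),
$$

where $\nu$ ranges over distributions. The robust value $V$ is the fixed point of the robust Bellman operator [1, 2]

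$$
(\mathcal Tv)(s)=\sum_a\pi(a\mid s)\Big(r(s,a)+\gamma\inf_{P\in\mathcal U_{P_0}(s,a)}\langle P,v\rangle\Big).
$$

### 3.2 The estimated model

For each $(s,a)$ we observe $N_{s,a}\ge n$ independent draws from $P_0(\cdot\mid s,a)$, with empirical distribution $\widehat P_0(\cdot\mid s,a)$. Replacing $P_0$ by $\widehat P_0$, in both the marginal of $x$ and the conditional law of $y$, gives an operator $\widehat{\mathcal T}$ with fixed point $\widehat V$. This is the estimate computed by Algorithm 2 of [1]. Appendix B covers noisy rewards and data-dependent sample counts.

## 4 Our Result

Let $p:=\min\{m_{s,a}(x):m_{s,a}(x)>0\}$, the minimum being over all $s,a,x$. It is positive in every finite MDP.

**Theorem 1 (Robust OPE estimation error).** *For every $\delta\ge0$, $n\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
\|V-\widehat V\|_\infty\le\frac{6\gamma r_{\max}}{(1-\gamma)^2}\sqrt{\frac{L}{np}}.
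$$

This is (1) with $C=6/(|\mathcal S|\sqrt p)$. The constant does not depend on $n,\alpha,\gamma,\delta,r$ or $\pi$, and it is at most $6$ whenever $p\ge|\mathcal S|^{-2}$. Only the shifting features enter $p$. Rare values of the other features cost nothing, although their conditional law is also estimated.

The complete proof is in Appendix A. If two centers agree to relative error $\varepsilon$, each is obtained from the other by mixing in some distribution with weight $\varepsilon$. The same mixing carries one ball into the other, and it changes the mean of a $[0,1]$-valued function by at most $\varepsilon$.

## 5 Necessity of the Constant

**Two-state domain.** Take $\mathcal S=\{0,1\}$, one action, $\gamma=1/2$ and $r(s)=s$, and let the whole state shift. State $0$ is absorbing. State $1$ moves to $0$ with probability $p\le1/2$ and otherwise stays. We draw $n$ samples per state.

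**Proposition 1 (No universal constant).** *Fix $\delta>0$. For every sufficiently small $p$, with $\ell:=\log(1/p)$, the following hold.*

*(a) If $n\le1/(2p)$, then $\|V-\widehat V\|_\infty\ge\delta/(2\ell)$ with probability at least $1/2$.*

*(b) For all sufficiently large $n$, $\|V-\widehat V\|_\infty\ge\delta/(8\ell^2\sqrt{np})$ with probability at least $1/2$.*

The proof is in Appendix C. For $\alpha=1/4$, the right side of (1) equals $4C\sqrt{(\log64)/n}$. Taking $p=1/(2n)$ in (a) forces $C\ge\delta/(24\ell\sqrt p)$, which is unbounded as $p\to0$. Theorem 1 gives $C=3/\sqrt p$, so for fixed $\delta$ it is tight up to a factor of order $\ell$. Part (b) shows that $C$ remains unbounded even if (1) is required only beyond a model-dependent sample size.

## 6 Conclusions and Future Work

We derived the error bound of [1] from joint convexity and Bernstein's inequality. Its constant must depend on the transition model, and we determined that dependence up to a logarithm. A natural next question is whether a variance-sensitive mixing argument can recover the sharper horizon dependence of [9].

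**Broader implications.** A KL ball around an empirical model excludes every outcome absent from the data. If a shifting feature has a rare harmful value, the estimated worst case can be much too optimistic. Experts who choose the shifting features should check that their rare values have been observed.

## Appendix A. Proof of Theorem 1

We use two textbook facts.

- KL is jointly convex in its two arguments [12, Theorem 2.7.2].
- Let $\bar Z$ be the average of $N$ independent copies of $Z\in[0,1]$, where $\mathbb EZ\le\mu$ and $\mu>0$. Since $\operatorname{Var}Z\le\mu$, Bernstein's inequality [13, Chapter 2] gives, for $0<\varepsilon\le1$,

$$
\Pr\big(|\bar Z-\mathbb EZ|>\varepsilon\mu\big)\le2\exp\Big(-\frac{N\varepsilon^2\mu^2}{2\mu+2\varepsilon\mu/3}\Big)\le2e^{-3N\mu\varepsilon^2/8}. \tag{2}
$$

**Remark 1 (Contraction and range).** An infimum of expectations is $1$-Lipschitz in the sup norm, so $\mathcal T$ and $\widehat{\mathcal T}$ are $\gamma$-contractions. Put $B=r_{\max}/(1-\gamma)$. Since $\mathcal T$ maps $[0,B]^{\mathcal S}$ into itself, the nonrandom function $u:=V/B$ takes values in $[0,1]$.

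**Notation.** For a distribution $m$ and a function $g$, let

$$
\rho(m,g):=\inf\{\langle\nu,g\rangle:\mathrm{KL}(\nu\|m)\le\delta\}.
$$

For each pair $(s,a)$, which we suppress, let $(X,Y)\sim P_0(\cdot\mid s,a)$ and set

$$
m(x)=\mathbb E[\mathbf 1\{X=x\}],\qquad h(x)=\mathbb E[\mathbf 1\{X=x\}\,u(X,Y)],\qquad g=h/m,
$$

with $0/0=0$. Thus $g(x)\in[0,1]$ is the conditional mean of $u$ given $X=x$. Define $\widehat m,\widehat h,\widehat g$ in the same way from sample averages.

**Remark 2 (Reduction to one step).** The infima in $\mathcal TV$ and $\widehat{\mathcal T}V$ equal $B\rho(m,g)$ and $B\rho(\widehat m,\widehat g)$, respectively. By contraction, $\|V-\widehat V\|_\infty\le\|\mathcal TV-\widehat{\mathcal T}V\|_\infty+\gamma\|V-\widehat V\|_\infty$. Hence

$$
\|V-\widehat V\|_\infty\le\frac{\gamma r_{\max}}{(1-\gamma)^2}\,\max_{s,a}\big|\rho(m,g)-\rho(\widehat m,\widehat g)\big|. \tag{3}
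$$

**Lemma 1 (Mixing).** *Let $m,m'$ be distributions with $m'\ge(1-\varepsilon)m$, where $0<\varepsilon<1$. For any $g,g'$ with values in $[0,1]$,*

$$
\rho(m',g')\le\rho(m,g)+\|g'-g\|_\infty+\varepsilon.
$$

*Proof.* By hypothesis, $m'=(1-\varepsilon)m+\varepsilon\kappa$ for a distribution $\kappa$. Given $\nu$ with $\mathrm{KL}(\nu\|m)\le\delta$, put $\nu'=(1-\varepsilon)\nu+\varepsilon\kappa$. Joint convexity gives

$$
\mathrm{KL}(\nu'\|m')\le(1-\varepsilon)\,\mathrm{KL}(\nu\|m)+\varepsilon\,\mathrm{KL}(\kappa\|\kappa)\le\delta.
$$

So $\rho(m',g')\le\langle\nu',g'\rangle\le\langle\nu,g'\rangle+\varepsilon\le\langle\nu,g\rangle+\|g'-g\|_\infty+\varepsilon$. Take the infimum over $\nu$. ∎

**Theorem 1 (restated).** *With probability at least $1-\alpha$, $\ \|V-\widehat V\|_\infty\le6\gamma r_{\max}(1-\gamma)^{-2}\sqrt{L/(np)}$.*

*Proof.* Let $\varepsilon=2\sqrt{L/(np)}$. It suffices to bound the maximum in (3) by $3\varepsilon$. That maximum never exceeds $1$, so assume $\varepsilon<1$.

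Where $m(x)>0$, apply (2) with $\mu=m(x)\ge p$ to the averages $\widehat m(x)$ and $\widehat h(x)$. Where $m(x)=0$, both averages vanish almost surely. There are at most $2|\mathcal S|^2|\mathcal A|$ averages in all. So, outside an event of probability at most $4|\mathcal S|^2|\mathcal A|e^{-3L/2}=\alpha e^{-L/2}\le\alpha/2$, every pair $(s,a)$ satisfies

$$
|\widehat m-m|\le\varepsilon m\qquad\text{and}\qquad|\widehat h-h|\le\varepsilon m.
$$

The identity $m(\widehat g-g)=(\widehat h-h)-(\widehat m-m)\widehat g$ then gives $\|\widehat g-g\|_\infty\le2\varepsilon$. Also $\widehat m\ge(1-\varepsilon)m$ and $m\ge\widehat m/(1+\varepsilon)\ge(1-\varepsilon)\widehat m$. Lemma 1, applied in both directions, yields $|\rho(m,g)-\rho(\widehat m,\widehat g)|\le3\varepsilon$. ∎

## Appendix B. Extensions

None of the following is needed for Theorem 1. We use Hoeffding's inequality [13]: an average of at least $n$ independent $[0,1]$-valued variables deviates from its mean by more than $\sqrt{L/(2n)}$ with probability at most $2e^{-L}$.

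**Other divergences.** Lemma 1 only needs $\nu'$ to be feasible for $m'$. Mixing preserves absolute continuity, and every $f$-divergence is jointly convex, including KL with its arguments reversed. The CVaR constraint of [1] is $\nu\le e^\delta m$, which implies $\nu'\le e^\delta m'$. Theorem 1 therefore holds unchanged for all of these sets.

**Noisy rewards.** Suppose $r(s,a)$ is estimated by an average $\widehat r(s,a)$ of at least $n$ independent observations in $[0,r_{\max}]$. Then (3) gains the term $\|r-\widehat r\|_\infty/(1-\gamma)$. This is at most $r_{\max}(1-\gamma)^{-1}\sqrt{L/(2n)}$, except with probability $2|\mathcal S||\mathcal A|e^{-L}\le\alpha/2$. The proof above used only the other $\alpha/2$. So for $\gamma>0$, (1) holds with $C$ increased by $(1-\gamma)/(\sqrt2\gamma|\mathcal S|)$, which is below $1$ when $\gamma\ge1/2$.

**Data-dependent counts.** The running averages $\bar Z_N$ of an i.i.d. sequence form a reversed martingale. For $\lambda>0$, Doob's inequality gives

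$$
\Pr\Big(\sup_{N\ge n}(\bar Z_N-\mathbb EZ)>t\Big)\le e^{-\lambda t}\,\mathbb Ee^{\lambda(\bar Z_n-\mathbb EZ)},
$$

and likewise for the lower tail. Bernstein's and Hoeffding's inequalities are proved by bounding this right side. Their bounds at sample size $n$ thus hold simultaneously for all $N\ge n$, and the counts $N_{s,a}\ge n$ may depend on the data.

**A bound without $p$.** The argument in [1] ends at a universal-constant bound with an added term of order $\sqrt\delta$. That statement also follows from (3). Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [12], gives

$$
0\le\langle m,g\rangle-\rho(m,g)\le\sqrt{\delta/2},
$$

and the same holds for $\widehat m,\widehat g$. The quantity $\langle\widehat m,\widehat g\rangle$ is the sample average of $u$, with mean $\langle m,g\rangle$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha/2$,

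$$
\|V-\widehat V\|_\infty\le\frac{\gamma r_{\max}}{(1-\gamma)^2}\Big(\sqrt{\frac{L}{2n}}+\sqrt{\frac\delta2}\Big).
$$

## Appendix C. Proof of Proposition 1

Let $\mathrm{kl}(z\|t)$ be the KL divergence between Bernoulli laws with means $z$ and $t$, and let $q(t)=\max\{z\in[0,1]:\mathrm{kl}(z\|t)\le\delta\}$. Let $\widehat p$ be the observed frequency of the transition $1\to0$. The Bellman equations give $V(0)=\widehat V(0)=0$, $V(1)=2/(1+q(p))$ and $\widehat V(1)=2/(1+q(\widehat p))$. Therefore

$$
\|V-\widehat V\|_\infty\ge\tfrac12|q(p)-q(\widehat p)|. \tag{4}
$$

For $z\ge p$ we have $z\ell-\log2\le\mathrm{kl}(z\|p)\le z\ell$. The lower bound holds because binary entropy is at most $\log2$. The upper bound drops the nonpositive terms $z\log z$ and $(1-z)\log\frac{1-z}{1-p}$. Take $p$ small enough that $2p\le\delta/\ell$ and $(\delta+\log2)/\ell\le1/2$. Then $q:=q(p)$ satisfies

$$
2p\le\delta/\ell\le q\le1/2. \tag{5}
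$$

(a) With probability $(1-p)^n\ge1-np\ge1/2$, we have $\widehat p=0$ and hence $q(\widehat p)=0$. The claim follows from (4) and (5).

(b) The function $\mathrm{kl}(\cdot\|t)$ is strictly increasing on $[t,1]$, and $q\in(p,1)$ solves $\mathrm{kl}(q\|p)=\delta$. The implicit function theorem and (5) give

$$
q'(p)=\frac{q-p}{p(1-p)\log\frac{q(1-p)}{p(1-q)}}\ge\frac{\delta}{2p(1-p)\ell^2}.
$$

By the central limit theorem and the delta method, $\sqrt n\,(q(\widehat p)-q(p))$ converges in law to a centered normal variable with standard deviation

$$
\sigma=q'(p)\sqrt{p(1-p)}\ge\frac{\delta}{2\ell^2\sqrt p}.
$$

Such a variable exceeds $\sigma/2$ in absolute value with probability greater than $0.6$. So for all large $n$, with probability at least $1/2$, the right side of (4) is at least $\sigma/(4\sqrt n)\ge\delta/(8\ell^2\sqrt{np})$. ∎
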